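# Formal Contracts Mitigate Social Dilemmas Without Observing Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selfish agents in a Markov game can escape a social dilemma by signing a contract of zero-sum reward transfers. Haupt, Christoffersen, Damani and Hadfield-Menell showed that if the contract can read every action, then a subgame-perfect equilibrium exists and all such equilibria maximize welfare. We determine how much the contract needs to see. We let it read the state and an arbitrary noisy signal, and exchange private messages with each agent. For three or more agents, both conclusions hold for every reward function if and only if its observations are *rigid*: no proper set of mixed actions can imitate all deviations from it, and no relabeling of actions goes unnoticed. We also give the exact condition for two agents, and a sufficient condition for optimality under partial observability. When agents have equally many actions, almost every observation model with three values is rigid, and two values are not enough. Hence, in almost every such game with at least three agents and three states, contracts that observe only the state make every subgame-perfect equilibrium optimal.

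## 1 Introduction

We ask what a contract must observe in order to resolve a social dilemma. Think of agents who share a river that each would rather leave to the others to clean. Haupt et al. (2022) let one agent propose zero-sum reward transfers, which the others may veto. Their main theorem states that an equilibrium exists and that every equilibrium maximizes welfare. It requires a contract that sees who did what. Often only the condition of the river is on record.

Two examples show what can go wrong. Suppose first that the river is clean only if every agent works. If nobody works, no single agent can change the record, so no transfer can make work attractive. Suppose next that three agents choose bits and the contract sees $(a_1\oplus a_2,\ a_2\oplus a_3)$. A lone deviator is always detected and identified. Yet if all three flip their bits, the contract notices nothing.

We show that, suitably generalized, these are the only obstacles to ruling out inefficient equilibria, provided the contract can exchange private messages with the agents. The messages are unverifiable and bind nobody to an action. Our contributions are as follows.

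1. We characterize the observation models under which every subgame-perfect equilibrium is optimal for all rewards. Mixed and history-dependent strategies are allowed.
2. We characterize when, in addition, an equilibrium always exists. For three or more agents nothing more is needed.
3. We extend the optimality guarantee to partially observable games.
4. We show that three possible observations almost always suffice, however many agents there are and however large their common number of actions is.

Section 2 sets up the model, Section 3 states the characterization, and Section 4 treats typical observation models. Sections 5 and 6 cover related work and limitations. Appendix A contains the remaining proofs in full.

## 2 Formal Contracting with Hidden Actions

### 2.1 Background

An *environment* consists of $n\ge2$ agents, finite action sets $A_i$ with product $A$, a finite state set $S$, an initial state $s_0$, a discount factor $\gamma\in(0,1)$, and a finite set $Y$ of *contractible observations*. Playing $a$ in state $s$ produces $y\sim p_s(a)$, and the next state is a function of $y$. We call $p_s:A\to\Delta(Y)$ a *channel*. We identify actions with unit vectors and extend channels multilinearly.

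The choice $y=(a,s')$ makes everything contractible. The choice $y=s'$ shows the contract only the state. We consider only histories that can occur under some actions, and call their states *reachable*.

Adding rewards $R:S\times A\to\mathbb R^n$ gives a Markov game $M$. Agents see the *public history* of past actions and observations. The contract sees only the *record* $(y_0,\dots,y_{t-1})$. Write $V_i^\pi(s)$ for agent $i$'s discounted value under a policy profile $\pi$, and put
$$D=\frac{2\max_{i,s,a}|R_i(s,a)|}{1-\gamma}.$$
Welfare is the sum of the values at $s_0$. Its maximum $W^*$ is attained by a deterministic stationary profile $\pi^*$ that is optimal from every state. Play is *jointly optimal* if its welfare is $W^*$.

### 2.2 The Contracting Augmentation

**Definition 1 (One-Period Contract).** A one-period contract consists of finite sets $Q_i$ of *reports*, finite sets $C_i$ of *clauses*, full-support distributions $\mu_i\in\Delta(C_i)$, and transfers
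$$f:Q\times C\times Y\to\mathbb R^n,\qquad \textstyle\sum_i f_i\equiv0.$$
Agent $i$ privately submits a report $r_i$, privately receives an independent clause $c_i\sim\mu_i$, and acts. It is then paid $f_i(r,c,y)$.

We write $\mu(c)=\prod_i\mu_i(c_i)$. We treat a period as a simultaneous choice of *plans* $(r_i,\alpha_i)$, where $\alpha_i:C_i\to A_i$. Agents remember their own plans and clauses and never see those of others. As in Haupt et al., policies do not condition on realized payments.

**Definition 2 (Contract).** A contract $\theta$ consists of a zero-sum signing transfer and a one-period contract for each record, with uniformly bounded transfers. It is *plain* if all report and clause sets are singletons. The game with $\theta$ in force is $M+\theta$.

The contracts of Haupt et al. are plain. Since transfers cancel, welfare under any contract is at most $W^*$.

**Definition 3 (Augmented Game).** Agent 1 proposes a contract or abstains. Agents $2,\dots,n$ vote publicly in turn. If all accept, $M+\theta$ is played. Otherwise $M$ is played, with policies that do not depend on how the negotiation failed. Negotiation takes no time, and random proposals have countable support.

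The treatment of failure follows Haupt et al., where every rejection leads to the same state. Voting in turn removes the equilibria in which two agents veto only because the other does.

Private messages leave $M+\theta$ with few subgames, so we prove each claim about subgame-perfect equilibria (SPE) in its stronger reading. Claims about *all* SPE use only that negotiation moves are sequentially optimal and that the ensuing play is a Nash equilibrium. Whenever we *construct* an SPE, the ensuing play is a *public equilibrium*: mixed plans depend only on the public history and are optimal, among all strategies, after every history.

## 3 Contracting Mitigates Social Dilemmas Exactly Under Rigidity

The following definition generalizes the two examples of the introduction.

**Definition 4 (Rigidity).** Let $p$ be a channel.

- A *refuge* is a product $B=\prod_iB_i$ of nonempty compact convex sets $B_i\subseteq\Delta(A_i)$ such that every action $a_i$ has a *substitute* $b_i\in B_i$ with
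$$p(a_i,x_{-i})=p(b_i,x_{-i})\quad\text{for all }x_{-i}\in B_{-i}.$$
It is *proper* if $B_i\ne\Delta(A_i)$ for some $i$.
- A *symmetry* is a tuple of permutations $\beta_i$ of $A_i$ with $p(\beta_1a_1,\dots,\beta_na_n)=p(a)$ for all $a$.

The channel is *rigid* if it has no proper refuge and no symmetry but the identity. An environment is rigid if $p_s$ is rigid at every reachable state.

**Theorem 1 (Optimality of Contracting with Hidden Actions).** *For every environment, the following are equivalent.*

*(a) The environment is rigid.*

*(b) For all rewards and all $\varepsilon>0$, there is a contract under which every Nash equilibrium has welfare at least $W^*-\varepsilon$.*

*(c) For all rewards, every SPE of the augmented game is jointly optimal.*

*Proof Sketch.* Under any contract, play can remain inside a refuge or be relabeled by a symmetry. This gives necessity.

For sufficiency with $n\ge3$, the contract occasionally issues clauses that make an agent bet on $y$. The bets form a hierarchy. The behavior they produce in the limit is a refuge, so rigidity forces every action to be played under some clause. The contract does not know which clause produces which action. It learns this from one agent's forecast, which rigidity makes decodable. It can then reward a second agent for the target action, at the expense of a third. The forecast also prices these payments, so that they can be refunded in expectation.

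Every agent's value is thereby pinned down in all equilibria. The proposer can thus secure nearly the whole surplus, which no inefficient outcome would give it. Two agents require a separate, zero-sum argument. ∎

We next add existence. Say that *contracting succeeds* in an environment if, for all rewards, the augmented game has an SPE and every SPE is jointly optimal. These are the two conclusions of Theorem 1 of Haupt et al.

**Definition 5 (Attribution).** A channel is *attributing* if the following holds for every $a\in A$. Whenever distributions $\nu^i\in\Delta(A_{-i})$ make $p(a_i,\nu^i)$ the same for all $i$, each $\nu^i$ is the point mass at $a_{-i}$. An environment is attributing if this holds at every reachable state.

**Theorem 2 (Existence and Optimality).**

1. *For $n\ge3$, contracting succeeds if and only if the environment is rigid.*
2. *For $n=2$, contracting succeeds if and only if the environment is attributing. This remains true if only plain contracts are allowed.*
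3. *For every $n$, plain contracts succeed in every attributing environment.*

A channel that reveals the actions is attributing, since a common law of $y$ must then show every agent $i$ playing $a_i$. Part 3 therefore contains the theorem of Haupt et al. for finite games.

The bit-flipping channel of the introduction has a symmetry, and our necessity proof also applies to plain contracts. Detecting unilateral deviations, the hypothesis of Theorem 2 of Haupt et al., is therefore not enough by itself to make *all* equilibria optimal.

Now consider a finite partially observable Markov game. After each period, every agent receives a private observation, and the contract receives an observation $y_t$ that need not reveal the state. Let $W^*$ be the supremum of welfare over decentralized policy profiles.

For a horizon $H$, identify two deterministic $H$-period policies if they induce the same law of play against all policies of the others. Let $p^H$ be the channel from these policy classes to $(y_0,\dots,y_{H-1})$. Here a contract consists of a signing transfer, a horizon $H$, and a one-period contract for $p^H$, with payments measured in time-zero units.

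**Theorem 3 (Partial Observability).** *If $p^H$ is rigid for infinitely many $H$, then (b) and (c) hold. In particular, they hold in a rigid environment in which agents see only the record and their own actions.*

## 4 Three Observations Are Almost Always Enough

**Theorem 4 (Generic Rigidity).** *Let $n\ge2$ agents have $m\ge2$ actions each. If $|Y|\ge3$, Lebesgue-almost every channel is rigid. If $|Y|=2$, a nonempty open set of channels is not.*

*Proof.* Put $u=|Y|-1\ge2$. A channel is given by $u$ of the multilinear forms $p(y\mid\cdot)$, hence by a point of $\mathbb R^{um^n}$. For almost every channel, the distributions $p(a)$ are distinct and each agent's $m$ slices $p(a_i,\cdot)$ are linearly independent. The first property excludes nontrivial symmetries.

Suppose such a channel has a proper refuge $B$. Let $U_i$ be the linear span of $B_i$, of dimension $d_i\ge1$. If all $d_i=m$, independence of the slices makes every action its own only substitute, and $B$ is not proper. So some $d_i<m$.

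The differences $a_i-b_i$ between actions and their substitutes span $\mathbb R^m$ together with $U_i$. Some of them therefore span a complement $N_i\subseteq\mathbf 1^\perp$ of $U_i$. Each form $p(y\mid\cdot)$ vanishes on every subspace $N_i\otimes\bigotimes_{j\ne i}U_j$. These are distinct direct summands of $\bigotimes_j(U_j\oplus N_j)$. For fixed $(U_i,N_i)_i$, the channel thus lies in a subspace of codimension
$$u\sum_i(m-d_i)\prod_{j\ne i}d_j.$$

The tuples $(U_i,N_i)_i$ range over an open subset of a product of Grassmannians, of dimension
$$\sum_i\big[d_i(m-d_i)+(m-d_i)(d_i-1)\big].$$
With indices modulo $n$, we have $\prod_{j\ne i}d_j\ge d_{i+1}$. So the codimension exceeds this dimension by at least
$$\sum_i(m-d_i)(2d_{i+1}-2d_i+1)=\sum_i(d_{i+1}-d_i)^2+\sum_i(m-d_i)>0.$$
For each of the finitely many vectors $d$, these channels lie in the smooth image of a vector bundle of dimension less than $um^n$. That image is null.

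For $|Y|=2$, let $\bar x$ be the uniform distribution and, for small $\eta>0$, take
$$p(y_1\mid x)=\tfrac12+\eta\sum_{i<j}\langle x_i-\bar x,\,x_j-\bar x\rangle .$$
On the product of simplices, $(\bar x,\dots,\bar x)$ is a critical point whose Hessian has eigenvalues $\eta(n-1)$ and $-\eta$. By the implicit function theorem, every nearby channel has an interior critical point $x$. There $p(\cdot,x_{-i})$ is constant for each $i$, so $\{x\}$ is a proper refuge. ∎

Taking $y=s'$ gives the following.

**Corollary 5 (Contracting on States Alone).** *Fix at least three states and at least three agents with equally many actions. For almost every transition kernel, and for all rewards and discount factors, contracts that observe only states and messages yield an SPE, and every SPE is jointly optimal.*

Messages are necessary for a generic result of this kind.

**Example 1 (Plain Contracts Fail on an Open Set).** Take one state, four actions per agent and $|Y|=3$. Let $\phi(1),\phi(2),\phi(3)$ be the vertices of $\Delta(Y)$ and $\phi(4)$ its center. For every channel near $\frac1n\sum_i\phi(a_i)$ and every $x_{-i}$, the point $p(4,x_{-i})$ is a convex combination of the points $p(b,x_{-i})$ with $b\le3$. Let
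$$R_i(a)=-\mathbf 1[a_i=4]+2\sum_{j\ne i}\mathbf 1[a_j=4].$$
If transfers and continuation values depend only on the record, action 4 is never a best reply. By Lemmas 6 and 7(iii) below, plain contracting has an SPE with welfare $0<W^*$. Yet almost all of these channels are rigid.

## 5 Related Work

Our starting point is Haupt et al. (2022), and the surplus-extraction argument in Lemma 7 is theirs. Other work on endogenous payments includes Jackson and Wilkie (2005), Geffner et al. (2025), Liu et al. (2026) and Tewolde et al. (2026). There, payments condition on actions or strategies, and the positive results support efficient play as an equilibrium.

Hidden actions with balanced transfers are the subject of partnership theory, which begins with Holmström (1982). Legros and Matsushima (1991) and d'Aspremont and Gérard-Varet (1998) use linear duality to decide when efficient play is an equilibrium. Attribution is a condition of their kind, applied to joint deviations.

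The closest result is that of Rahman and Obara (2010). They introduce secret recommendations and characterize when nearly efficient play can be made *an* equilibrium of a static partnership. The duality step of Lemma 11 is theirs. Theorem 1 answers the corresponding question for *every* equilibrium, and does so in Markov games.

Removing unwanted equilibria under moral hazard goes back to Ma (1988). Arya and Glover (1995) and Sjöström (1996) use forecasts for this purpose, and Halac et al. (2021) use privately disclosed, ranked contracts for binary effort. These models have an outside principal who absorbs payments. We borrow both devices.

We also use the approximation viewpoint of Abreu and Matsushima (1992), the scoring rule of Brier (1950), cross-checked reports as in Ben-Porath and Kahneman (1996), and payoff guarantees as in Csóka (2006). Refuges are an informational analogue of the retracts of Kalai and Samet (1984). To our knowledge, the rigidity characterization, the exploration argument behind it, and the three-observation threshold for it are new.

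## 6 Discussion

### 6.1 Limitations

The characterization concerns finite games, the negotiation of Definition 3, and the contracts of Definition 2. These contracts are richer than those of Haupt et al., as Example 1 shows they must be. Necessity refers to all rewards at once, so a particular game may be solvable without rigidity. Under partial observability we prove only sufficiency, and we do not claim that the augmented game has an exact SPE.

### 6.2 Scaling

The contracts behind Theorem 1 use large stakes and rely on risk neutrality and a known model. Their message sets are finite, but our compactness argument gives no bound on their size. Whether small or learnable contracts achieve the same guarantee is open.

### 6.3 Fairness

As with observed actions, the proposer collects the surplus. This is due to the negotiation alone. Our contracts approximately fix each agent's value, so signing transfers can approximate any division of $W^*$.

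## References

- Abreu D, Matsushima H (1992) Virtual implementation in iteratively undominated strategies: complete information. *Econometrica* 60.
- Arya A, Glover J (1995) A simple forecasting mechanism for moral hazard settings. *J Econ Theory* 66.
- Ben-Porath E, Kahneman M (1996) Communication in repeated games with private monitoring. *J Econ Theory* 70.
- Brier GW (1950) Verification of forecasts expressed in terms of probability. *Monthly Weather Review* 78.
- Csóka E (2006) Efficient teamwork. arXiv:cs/0602009.
- d'Aspremont C, Gérard-Varet LA (1998) Linear inequality methods to enforce partnerships under uncertainty: an overview. *Games Econ Behav* 25.
- Geffner I, Oesterheld C, Conitzer V (2025) Maximizing social welfare with side payments. arXiv:2508.07147.
- Halac M, Lipnowski E, Rappoport D (2021) Rank uncertainty in organizations. *Amer Econ Rev* 111.
- Haupt A, Christoffersen P, Damani M, Hadfield-Menell D (2022) Formal contracts mitigate social dilemmas in multi-agent reinforcement learning. arXiv:2208.10469.
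- Holmström B (1982) Moral hazard in teams. *Bell J Econ* 13.
- Jackson MO, Wilkie S (2005) Endogenous games and mechanisms: side payments among players. *Rev Econ Stud* 72.
- Kalai E, Samet D (1984) Persistent equilibria in strategic games. *Int J Game Theory* 13.
- Legros P, Matsushima H (1991) Efficiency in partnerships. *J Econ Theory* 55.
- Liu M, Farina G, Ozdaglar A (2026) Equilibrium with internal transfers. arXiv:2606.20960.
- Ma CT (1988) Unique implementation of incentive contracts with many agents. *Rev Econ Stud* 55.
- Rahman D, Obara I (2010) Mediated partnerships. *Econometrica* 78.
- Sjöström T (1996) Implementation and information in teams. *Economic Design* 1.
- Tewolde E, Zhang X, Guzman Piedrahita D, Conitzer V, Jin Z (2026) CoopEval: benchmarking cooperation-sustaining mechanisms and LLM agents in social dilemmas. arXiv:2604.15267.

## Appendix A. Omitted Proofs

We use Gordan's theorem: finitely many linear functionals on a finite-dimensional real space are simultaneously positive at some point, unless a nontrivial nonnegative combination of them vanishes. We also use that, for a stochastic matrix $\beta$, the powers $\beta^{dk}$ converge as $k\to\infty$ for some $d\ge1$. If the diagonal is positive, one can take $d=1$.

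### A.1 Equilibria and Negotiation

A *stage game* at a record ending in state $s$ is a game in plans with payoffs
$$R_i(s,a)+f_i(r,c,y)+v_i(y),$$
where $f$ is the one-period contract at that record and the functions $v_i$ are arbitrary.

**Lemma 6.** *Every game $M+\theta$ has a public equilibrium that depends only on the record. If every stage game at state $s$ has a Nash equilibrium in which agent $k$ plays $a_k$ with probability at most $\rho$, the public equilibrium can be chosen to respect this bound at every visit to $s$.*

*Proof.* Truncate the game after $H$ periods and select stage equilibria by backward induction, respecting the bound. There are countably many records, and values are uniformly bounded. So along a subsequence of horizons, mixed plans and values converge at every record. The limit respects the bound.

Against the others' limit strategies, an agent faces a discounted decision problem whose state is the record. Its limit values are bounded and solve the Bellman equation, with the maximum attained by its limit plans. These plans are therefore optimal. ∎

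A contract *secures* $v\in\mathbb R^n$ if every Nash equilibrium under it gives each agent $i$ at least $v_i$.

**Lemma 7.** *The following hold, also when proposals are restricted to plain contracts.*

*(i) If some contract secures $v$, every SPE has welfare at least $\sum_iv_i$.*

*(ii) If some contract has a public equilibrium with welfare $W^*$, an SPE exists.*

*(iii) If $M$ has a public equilibrium with welfare $w$, and every contract has one with welfare at most $w$, then some SPE has welfare $w$.*

*Proof.* Let $d$ be the vector of values after a failed negotiation.

(i) Each agent $j\ge2$ gets at least $d_j$, since it can veto. The proposer can take the securing contract and add $d_j-v_j+\eta$ to each such agent's signing transfer, at its own expense. For $\eta>0$, backward induction over the votes shows that all accept. The proposer then gets at least $\sum_iv_i-\sum_{j\ge2}d_j-(n-1)\eta$. Add these bounds and let $\eta\to0$.

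For (ii) and (iii), select a public equilibrium for $M$ and for every contract, using the given ones where available and Lemma 6 elsewhere. Let $j$ accept exactly when its value under the proposal is at least $d_j$. These votes are optimal. An accepted contract with welfare $w'$ leaves the proposer at most $w'-\sum_{j\ge2}d_j$.

In (iii) this is at most $d_1$, so abstaining is optimal. In (ii), adjust the signing transfer of the given contract so that its optimal equilibrium gives each $j\ge2$ exactly $d_j$, and select that equilibrium for it. Proposing it yields $W^*-\sum_{j\ge2}d_j\ge d_1$, which is the maximum. ∎

### A.2 Two Consequences of Rigidity

A *garbling* is a tuple of maps $\beta_i:A_i\to\Delta(A_i)$, extended linearly.

**Lemma 8.** *If $p$ is rigid, the only garbling with $p\circ\beta=p$ is the identity.*

*Proof.* Choose $d$ so that all limits $e_i=\lim_k\beta_i^{dk}$ exist. They are idempotent, and $p\circ e=p$. Put $B_i=e_i\Delta(A_i)$. Since $e_j$ fixes $B_j$ pointwise, we have $p(a_i,x_{-i})=p(e_ia_i,x_{-i})$ for $x_{-i}\in B_{-i}$. So $B$ is a refuge. Each $e_i$ is therefore onto, hence the identity.

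A limit point of $\beta_i^{dk-1}$ is then a stochastic inverse of $\beta_i$. Thus $\beta_i$ is an affine bijection of the simplex and permutes its vertices. So $\beta$ is a symmetry, and hence the identity. ∎

We now define the hierarchy of bets. Each agent has one clause of level 0. Write $C_i^\ell$ for its clauses of level at most $\ell$. For $\ell\ge1$, it has one new clause of level $\ell$ for each integer-valued function
$$w:C_{-i}^{\ell-1}\times Y\to\{-\ell,\dots,\ell\}.$$
A *behavior* $\sigma$ assigns a mixed action $\sigma_i(c_i)$ to each clause. For $w$ of level $\ell$, put
$$\Phi_w(x;\sigma)=\sum_{c_{-i}\in C_{-i}^{\ell-1}}\sum_y w(c_{-i},y)\,p\big(y\mid x,\sigma_{-i}(c_{-i})\big).$$
Call $\sigma$ *$L$-responsive* if $\sigma_i(w)$ maximizes $\Phi_w(\cdot\,;\sigma)$ to within $1/L$, for every agent $i$ and every clause $w$ of level $1,\dots,L$.

**Lemma 9 (Exploration).** *Suppose $p$ has no proper refuge, and let $\zeta>0$. There is $L\ge1$ such that, in every $L$-responsive behavior, every action $a_i$ of every agent has probability greater than $1-\zeta$ under some clause in $C_i^L$.*

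*Proof.* Otherwise take a counterexample for each $L$. Along a subsequence, the same action $a_k$ of the same agent is missed, and the behaviors converge at each of the countably many clauses. In the limit $\sigma$, each $\sigma_i(w)$ maximizes $\Phi_w(\cdot\,;\sigma)$ exactly, and $a_k$ never has probability above $1-\zeta$.

Let $B_i$ be the closed convex hull of all $\sigma_i(c_i)$. Then $a_k\notin B_k$, so it suffices to show that $B$ is a refuge.

Choose $\ell$ such that $\sigma_j(C_j^\ell)$ has the same linear span as $B_j$ for every $j$. Define
$$\Psi(x)=\big(p(y\mid x,\sigma_{-i}(c_{-i}))\big)_{c_{-i}\in C_{-i}^\ell,\ y\in Y}.$$
Suppose $\Psi(a_i)$ lies outside the compact convex set $\Psi(B_i)$. Strict separation gives a rational, and hence an integer, vector $w$ with
$$\langle w,\Psi(a_i)\rangle>\max_{b\in B_i}\langle w,\Psi(b)\rangle .$$
Extended by zeros, $w$ is a clause of some higher level. But $\sigma_i(w)$ belongs to $B_i$ and maximizes $\langle w,\Psi(\cdot)\rangle$, a contradiction.

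So $\Psi(a_i)=\Psi(b_i)$ for some $b_i\in B_i$. By multilinearity and the choice of $\ell$, this $b_i$ is a substitute for $a_i$. ∎

### A.3 Forcing an Action Profile

**Proposition 10.** *Let $n\ge3$, let $p$ be rigid, and fix $a^*\in A$, $\delta\in(0,1)$ and $\Lambda\ge0$. There is a one-period contract $f$ with the following property. Suppose independent mixed plans satisfy:*

*(i) no agent can raise its expected transfer by more than $\Lambda$ by changing its plan;*

*(ii) in each plan $(r_i,\alpha_i)$ of positive probability, $r_i$ maximizes agent $i$'s expected transfer given $\alpha_i$.*

*Then $\Pr[a\ne a^*]\le\delta$, and $|\mathbb Ef_i|\le\delta$ for all $i$.*

*Proof.* Agent indices are taken modulo $n$, and $m=\max_i|A_i|$.

**Step 1: constants.** By Lemma 8, the slice $p(a_i^*,\cdot)$ is not a convex combination of agent $i$'s other slices. So there is $g_i:A_{-i}\times Y\to\mathbb R$ such that
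$$\Gamma_i(x;\beta)=\sum_{a_{-i},y}g_i(a_{-i},y)\,p\big(y\mid x,\beta_{-i}(a_{-i})\big)$$
satisfies $\Gamma_i(a_i^*;\mathrm{id})-\Gamma_i(b;\mathrm{id})\ge2$ for all actions $b\ne a_i^*$. Put $G=\max_i\|g_i\|_1$, so that $|\Gamma_i|\le G$.

Garblings form a compact set. By Lemma 8 there is therefore $\eta>0$ such that
$$\|p\circ\beta-p\|_\infty\le\eta\ \Longrightarrow\ \Gamma_i(a_i^*;\beta)-\Gamma_i(b;\beta)\ge1\quad\text{for all }i\text{ and }b\ne a_i^*.\tag{1}$$
Choose $\zeta>0$ with $n\zeta\le\eta/3$ and $m\zeta(1+2G)\le1/2$. Take $L$ from Lemma 9.

Let $C_i=C_i^L\cup\{\star\}$, where $\star$ has level $L+1$. Let $\mu_i$ have full support and give $\star$ probability $1-\delta/(2n)$. Set $K_{L+1}=4n(\Lambda+1)/\delta$ and, for $\ell=L,\dots,0$ in decreasing order,
$$P_\ell=\frac{\max(L,G)}{\min_c\mu(c)}\,\max_{\ell'>\ell}K_{\ell'},\qquad K_\ell=L(\Lambda+1+2P_\ell).$$
Finally, take an integer $N\ge\max(3/\eta,\ 4|Y|P_0/\delta)$.

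**Step 2: the contract.** A report is a forecast $r:C\times Y\to\{0,1/N,\dots,1\}$. A *dictionary* is a tuple of maps $d_k:A_k\to C_k^L$. For each forecast $r$, fix a dictionary $d^r$ minimizing
$$\max_{a,y}|r(d(a),y)-p(y\mid a)|.$$

Define a payment $X_i$ as follows.

- If $c_i=w$ has level $\ell\in\{1,\dots,L\}$ and $c_{-i}\in C_{-i}^{\ell-1}$, then $X_i=K_\ell\,w(c_{-i},y)/\mu(c)$.
- If $c_i=\star$ and $c_{-i}\in C_{-i}^L$, then, with $d=d^{r_{i+1}}$,
$$X_i=\frac{K_{L+1}}{\mu(c)}\sum_{a_{-i}:\ d_{-i}(a_{-i})=c_{-i}}g_i(a_{-i},y).$$
- Otherwise $X_i=0$.

Thus $X_i\ne0$ only if agent $i$ alone holds the highest level. If that level exceeds $\ell$, then $|X_i|\le P_\ell$. Define refunds and scores by
$$\hat X_i=\sum_{c',y'}\mu(c')\,r_{i+1}(c',y')\,X_i(r_{i+1},c',y'),$$
$$Z_i=-\frac{\delta}{4|Y|}\sum_{y'}\big(r_i(c,y')-\mathbf 1[y'=y]\big)^2\in[-\delta/4,0].$$
The transfers are
$$f_i=(X_i-\hat X_i)-(X_{i-2}-\hat X_{i-2})+Z_i-Z_{i-1}.$$
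They sum to zero. Apart from $Z_i$, the terms of $f_i$ involve only the reports of agents $i+1$ and $i-1$.

**Step 3: forecasts are accurate.** Take mixed plans satisfying (i) and (ii), and let $\sigma_i(c_i)$ be the law of $\alpha_i(c_i)$. For a plan $(r_j,\alpha_j)$ of positive probability, put
$$q(c,y)=p\big(y\mid\alpha_j(c_j),\sigma_{-j}(c_{-j})\big).$$
Up to a term independent of $r_j$, its expected score is a negative multiple of $\sum_{c,y}\mu(c)(r_j(c,y)-q(c,y))^2$. So (ii) gives
$$\|r_j-q\|_\infty\le1/N.\tag{2}$$
Conditioning on the plan of agent $i+1$ now yields $|\mathbb E(X_i-\hat X_i)|\le|Y|P_0/N\le\delta/4$. Hence $|\mathbb Ef_i|\le\delta$.

**Step 4: every action is explored.** Let $w$ be a clause of agent $i$ of level $\ell\in\{1,\dots,L\}$. Suppose $\sigma_i(w)$ falls short of maximizing $\Phi_w(\cdot\,;\sigma)$ by $\xi$. Let the agent switch to a maximizer under $w$, changing nothing else.

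By independence, $\mathbb EX_i$ rises by $K_\ell\xi$. The refunds do not change, and the score terms change by at most 1. When $c_i=w$, the payment $X_{i-2}$ vanishes unless agent $i-2\ne i$ has a level above $\ell$. So its expectation changes by at most $2P_\ell$.

By (i), $K_\ell\xi\le\Lambda+1+2P_\ell$, that is, $\xi\le1/L$. Thus $\sigma$ is $L$-responsive. Lemma 9 gives a dictionary $d^0$ such that $\sigma_k(d_k^0(a_k))$ puts probability above $1-\zeta$ on $a_k$, for all $k$ and $a_k$.

**Step 5: the target is played.** Fix $i$ and let $j=i+1$. For a plan $(r_j,\alpha_j)$ of positive probability, put $d=d^{r_j}$ and define a garbling by
$$\beta_j=\alpha_j\circ d_j,\qquad \beta_k=\sigma_k\circ d_k\quad(k\ne j).$$
Then $p\circ\beta=q\circ d$. Call the plan *good* if $\alpha_j\circ d_j^0$ is the identity. Good plans have total probability at least $1-m\zeta$.

For a good plan, $\|q\circ d^0-p\|_\infty\le n\zeta\le\eta/3$. By (2) and the choice of $d$, we get $\|r_j\circ d-p\|_\infty\le2\eta/3$. Using (2) again gives $\|p\circ\beta-p\|_\infty\le\eta$, so (1) applies. Averaging over all plans of agent $j$,
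$$\mathbb E\big[\Gamma_i(a_i^*;\beta)-\Gamma_i(b;\beta)\big]\ge1-m\zeta-2Gm\zeta\ge\tfrac12\qquad(b\ne a_i^*).$$

The event $c_i=\star$ contributes $K_{L+1}\mathbb E\,\Gamma_i(\sigma_i(\star);\beta)$ to $\mathbb EX_i$, and $X_{i-2}=0$ on this event. Let $\xi$ be the probability that $\sigma_i(\star)$ gives to actions other than $a_i^*$. Switching to $a_i^*$ under $\star$ gains at least $K_{L+1}\xi/2-1$. By (i), $\xi\le\delta/(2n)$. Hence $\Pr[a_i\ne a_i^*]\le\delta/n$, and a union bound finishes the proof. ∎

With two agents there is no third party to finance a payment, and we argue differently.

**Lemma 11.** *Let $n=2$, let $p$ have no proper refuge, and let $\mu_i\in\Delta(A_i)$ have full support. There is a one-period contract with $C_i=A_i$, clause distributions $\mu_i$ and no reports, with the following property. An agent who obeys, meaning $\alpha_i=\mathrm{id}$, expects transfer $0$ if the other obeys, and at least $D$ against every other pure plan.*

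*Proof.* For $g:A\times Y\to\mathbb R$ and $b\ne c_i$, put
$$F_i(c_i,b)=\sum_{c_{-i},y}g(c,y)\big[p(y\mid b,c_{-i})-p(y\mid c)\big].$$
We claim that some $g$ makes every $F_1(c_1,b)$ negative and every $F_2(c_2,b)$ positive.

Otherwise Gordan's theorem gives weights $\lambda_i(c_i,b)\ge0$, not all zero, with $\sum\lambda_1F_1=\sum\lambda_2F_2$ for all $g$. Scale the weights to have total $1/2$, and set
$$\beta_i(c_i)=c_i+\sum_b\lambda_i(c_i,b)(b-c_i).$$
These stochastic maps have positive diagonals, are not both the identity, and satisfy $p(\beta_1x_1,x_2)=p(x_1,\beta_2x_2)$.

Iterating, the limits $e_i=\lim_k\beta_i^k$ satisfy the same identity. So $p(a_i,x_{-i})=p(e_ia_i,x_{-i})$ whenever $x_{-i}$ is fixed by $e_{-i}$, and $\prod_ie_i\Delta(A_i)$ is a refuge. Hence $e_i=\mathrm{id}$. Then $\beta_i=\beta_ie_i=e_i=\mathrm{id}$, a contradiction.

Scale $g$ so that all $|F_i|\ge D$. Let agent 2 pay agent 1 the amount $g(c,y)/\mu(c)$, minus its mean under joint obedience. If only agent $i$ disobeys, the expected payment is the sum of $F_i(c_i,\alpha_i(c_i))$ over the clauses it disobeys. ∎

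**Lemma 12.** *Let $\pi$ be a stationary profile. At each reachable state $s$, fix a one-period contract and an obedient plan for each agent. Suppose joint obedience generates $\pi(s)$ and zero expected transfers. Suppose also that an obedient agent expects a transfer of at least $D$ against any pure plans that are not all obedient. Then always obeying guarantees agent $i$ at least $V_i^\pi(s)$ from every reachable $s$.*

*Proof.* We always have $R_i(s,a)+\gamma V_i^\pi(s')\ge V_i^\pi(s)-D$. Whatever plans the others use, an obedient agent therefore has
$$\mathbb E\big[R_i+f_i+\gamma V_i^\pi(s')\big]\ge V_i^\pi(s).$$
Multiply by $\gamma^t$ and sum over periods. ∎

### A.4 Proof of Theorem 1

**(a) implies (b) and (c).** By Lemma 7(i), it suffices to secure vectors arbitrarily close to $V^{\pi^*}(s_0)$. For $n=2$, apply Lemmas 11 and 12 to full-support stationary profiles converging to $\pi^*$.

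Let $n\ge3$, and fix $H$ and $\delta$. Make no transfers from period $H$ on. For $t=H-1,\dots,0$ and each reachable $s$, let $f^{t,s}$ be the contract of Proposition 10 for $p_s$, $\pi^*(s)$, $\delta$ and
$$\Lambda_t=D+2\sum_{t<t'<H}\max_{s'}\|f^{t',s'}\|_\infty .$$

Take a Nash equilibrium and a public history $h$ of length $t<H$ that has positive probability. The joint probability of $h$ and the agents' private histories is a product. It has one factor depending only on $h$ and, for each agent, one factor depending only on $h$ and that agent's private history. So the period-$t$ plans are independent given $h$.

These plans satisfy (i). Indeed, a change of plan at $h$ alters the agent's remaining payoff, apart from the current transfer, by at most $\Lambda_t$.

They also satisfy (ii). Whenever its strategy selects $(r_i,\alpha_i)$ at $h$, the agent can submit another report, follow $\alpha_i$, and continue as if it had submitted $r_i$. No other agent sees the change, and only the current transfers are affected.

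So each of the first $H$ periods departs from $\pi^*$ with probability at most $\delta$, and has expected transfers of absolute value at most $\delta$. Couple the play with that of $\pi^*$ up to the first departure. Each agent's value is then within
$$D(H\delta+\gamma^H)+\frac{\delta}{1-\gamma}$$
of $V_i^{\pi^*}(s_0)$. Choose $H$ large and then $\delta$ small.

**If (a) fails, so do (b) and (c).** Suppose the channel at a reachable state $s^\circ$ is not rigid. We choose an agent $k$, an action $a_k^\circ$ and a number $\kappa\in(0,1]$ as follows.

- If there is a proper refuge $B$, take $a_k^\circ\notin B_k$ and $\kappa=1-\max_{x\in B_k}x(a_k^\circ)$.
- Otherwise take a symmetry $\beta$ with $\beta_ka_k^\circ\ne a_k^\circ$, and $\kappa=1/2$.

A shortest path to $s^\circ$ visits distinct states. So some deterministic stationary profile $\pi^\circ$ has $\pi_k^\circ(s^\circ)=a_k^\circ$ and is at $s^\circ$ at some time $\tau$ with probability $\rho>0$. Put
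$$R_i(s,a)=-\sum_{j\ne i}\mathbf 1[a_j\ne\pi_j^\circ(s)].$$
Then $W^*=0$. An agent's plan does not affect its own current reward. In a stage game it therefore matters only through the law of $(r,c,y)$.

We claim that every stage game at $s^\circ$ has an equilibrium in which $a_k^\circ$ has probability at most $1-\kappa$.

In the refuge case, restrict each agent to mixed plans under which the law of its action, given any clause and any report of positive probability, lies in $B_i$. These plans form a nonempty compact convex set, so Kakutani's theorem gives an equilibrium of the restricted game. Given $(r,c)$, the others' actions are independent with laws in the sets $B_j$. Replacing each action of an arbitrary plan by its substitute therefore preserves the law of $(r,c,y)$. So no unrestricted deviation is profitable either.

In the symmetry case, take any equilibrium. Applying $\beta$ to all actions gives another. The events $a_k=a_k^\circ$ and $\beta_ka_k=a_k^\circ$ are disjoint, so one of the two equilibria satisfies the claim.

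By Lemma 6, every contract has a public equilibrium respecting this bound at every visit to $s^\circ$. Let $\xi$ be its probability of departing from $\pi^\circ$ in periods $0,\dots,\tau$. By coupling, it is at $s^\circ$ at time $\tau$ with probability at least $\rho-\xi$. Thus $\xi\ge\kappa(\rho-\xi)$, so $\xi\ge\kappa\rho/2$. Its welfare is at most $-\gamma^\tau\kappa\rho/2$, and (b) fails.

Finally, let everyone follow $\pi^\circ$ in $M$, except that agent $k$ departs from it in period 0 with probability $\eta>0$. This is a public equilibrium, because all continuation values are zero and no agent affects its own reward. Its welfare is $-(n-1)\eta$. For small $\eta$, Lemma 7(iii) gives an SPE with this welfare, and (c) fails. ∎

### A.5 Proof of Theorem 2

**Part 1.** By Theorem 1 and Lemma 7(ii), it suffices to find a contract with a jointly optimal public equilibrium. In each period $t\ge1$, ask every agent to report the previous action profile. If at least $n-1$ reports agree on $a$, each agent $i$ with $a_i\ne\pi_i^*(s_{t-1})$ pays $D/\gamma$ to agent $i+1$. Since $n\ge3$, there is at most one such $a$.

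Let all agents follow $\pi^*$ and report truthfully. A lone false report changes nothing. A change of action gains at most $D$ and incurs a discounted fine of $D$. By the one-shot deviation principle, this is a public equilibrium.

**Part 3.** Fix a reachable $s$ and put $a=\pi^*(s)$. We seek $f_i\in\mathbb R^Y$ with $\sum_if_i=0$ and
$$\langle f_i,\ p_s(a_i,b_{-i})-p_s(a)\rangle>0\quad\text{for all }i\text{ and }b_{-i}\ne a_{-i}.$$
If there are none, Gordan's theorem gives weights $\lambda_i(b_{-i})\ge0$, of total 1, such that
$$\sum_{b_{-i}}\lambda_i(b_{-i})\big[p_s(a_i,b_{-i})-p_s(a)\big]$$
is the same for all $i$. Completing each $\lambda_i$ to a distribution with mass on $a_{-i}$ contradicts attribution.

Subtract the means under $p_s(a)$, which sum to zero, and scale the transfers so that Lemma 12 applies. The resulting plain contract secures $V^{\pi^*}(s_0)$. From any reachable state the guarantees add up to the optimal welfare, so a lone deviator cannot gain. Thus $\pi^*$ is a public equilibrium, and Lemma 7(i) and (ii) apply.

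**Part 2.** Only necessity remains. Suppose that at a reachable state $s^\circ$,
$$p_{s^\circ}(x_1,a_2^\circ)=p_{s^\circ}(a_1^\circ,x_2),\qquad \xi:=2-x_1(a_1^\circ)-x_2(a_2^\circ)>0.$$
Choose a deterministic stationary $\pi^\circ$ that reaches $s^\circ$ with positive probability and plays $a^\circ$ there. With $I_i=\mathbf 1[a_i\ne\pi_i^\circ(s)]$, let
$$R_i=KI_i-(K+1)I_{-i},\qquad\text{where } K\xi>\frac{2}{1-\gamma}.$$
Then $R_1+R_2=-I_1-I_2$, so optimal play follows $\pi^\circ$ almost surely.

Fix any contract, and apply Lemma 6 with the zero-sum rewards $(R_1,-R_1)$. This gives values $v(z)$ and strategies guaranteeing $v(z)$ and $-v(z)$ from each record $z$. Under the true rewards, these strategies guarantee $v(z)$ and $-v(z)-2/(1-\gamma)$.

Suppose some Nash equilibrium is optimal. Take a public history that ends in $s^\circ$ and has positive probability. The two continuation values there sum to zero. Let agent $i$ deviate at this history by keeping its report, playing $x_i$ under every clause, and then switching to its guaranteeing strategy.

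Both deviations induce the same law of $(r,c,y)$. So when we add the two deviation payoffs, the current transfers and the terms $v(z)$ cancel. The sum is at least $K\xi-2\gamma/(1-\gamma)>0$, and one of the deviations is profitable. Hence no contract, including the null contract, has an optimal Nash equilibrium, and contracting does not succeed. ∎

### A.6 Proof of Theorem 3

Fix $H$ with $p^H$ rigid. Let $\pi$ be a deterministic profile maximizing welfare over the first $H$ periods, continued arbitrarily. Its welfare is at least $W^*-nD\gamma^H$.

For $n\ge3$, apply Proposition 10 to $p^H$ and $\pi$ with $\Lambda=D$. Every Nash equilibrium induces independent mixed plans. They satisfy (i) because total rewards vary by at most $D$, and (ii) because reports affect only transfers.

For $n=2$, apply Lemma 11 with $\mu(\pi)\ge1-\delta$. Against an obedient plan, obedience yields at least $V_i^\pi-D(\delta+\gamma^H)$. Against any other plan it yields at least $V_i^\pi$.

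In both cases the contract secures $V_i^\pi-D(\delta+\gamma^H)-\delta$ for each agent. Independent clauses act as private randomization, so no contract has welfare above $W^*$. Let $\delta\to0$ and $H\to\infty$. This gives (b), and the proof of Lemma 7(i) gives (c).

For the second assertion, we show by induction on $H$ that the channel $p_s^H$, started from any reachable $s$, is rigid. The case $H=1$ is the hypothesis. A policy class consists of a first action $a_i$ and a continuation class for each $y$ that is possible under $a_i$.

*Refuges.* Let $B$ be a refuge of $p_s^H$. Its first-action marginals form a refuge of $p_s$, so they fill the simplices. By Lemma 8, a substitute for a policy starting with $a_i$ then starts with $a_i$ surely.

Fix $a$ and $y$ with $p_s(y\mid a)>0$, and let $s'$ be the next state. Let $B_j'$ consist of the continuations after $y$ of those members of $B_j$ that start with $a_j$ surely. Continuations of substitutes are substitutes, so $B'$ is a refuge of $p_{s'}^{H-1}$. By induction it is not proper. By Lemma 8, a policy starting with $a_i$ and its substitute have the same continuation after $y$. As $a_{-i}$ and $y$ were arbitrary, every policy equals its substitute, and $B$ is not proper.

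*Symmetries.* Let $\beta$ be a symmetry of $p_s^H$, and let $\pi$ be a profile with first actions $a$. For each agent $j$, choose one policy per first action, including $\pi_j$. Applying $\beta$ and reading off first actions gives a garbling that preserves $p_s$. By Lemma 8 it is the identity. Since $\pi$ was arbitrary, $\beta$ preserves all first actions.

Now fix $y$ with $p_s(y\mid a)>0$ and next state $s'$. For each agent $j$, choose one policy starting with $a_j$ per continuation after $y$, again including $\pi_j$. Applying $\beta$ and reading off continuations gives a garbling that preserves $p_{s'}^{H-1}$. It too is the identity. Varying $\pi_{-i}$ and $y$ shows that $\beta_i\pi_i=\pi_i$ for every policy $\pi_i$. ∎
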